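# Size-Depth-Risk Tradeoffs for Regression with a Sparse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when the design can be preprocessed for free, and the vector $\mathbb X^TY/n$ must then be handled by a linear circuit with $Kp$ wires and depth $d$. The design is Gaussian, and its covariance has at most $k\ge3$ off-diagonal nonzeros per row and spectrum in $[1,\kappa]$. When the wiring is determined by the sparsity pattern and the weights are arbitrary, we show that the minimax predictive risk has order

$$\frac pn+K^{-(\alpha+o(1))d},\qquad \alpha=\frac{2}{\log(k-1)}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

This holds as $K\to\infty$ with $d=K^{o(1)}$, $K^d\le p^{1/5}$ and $p\le n\le e^p$. The rate is attained by blocked Chebyshev iteration on the covariance-thresholded ridge system. In a smaller range of $K^d$, we also prove weaker lower bounds for wirings chosen from the data, including completely unrestricted wirings. No complexity-theoretic assumption is used.

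## 1. Introduction

When many responses are regressed on one design, work done on the design is paid for only once. What matters is the cost of each additional response. Shender & Lafferty (2013) study this setting through the estimator

$$\widehat\beta_{t,\lambda}=(\mathbb S_t+\lambda I)^{-1}b_n,\qquad b_n=\tfrac1n\mathbb X^TY, \tag{1}$$

where $\mathbb S_t$ is the sample covariance hard thresholded at level $t$. They take $\mathbb S_t$ and $b_n$ as given. If the system has $m$ nonzeros and is symmetric diagonally dominant (SDD), they obtain running time $\widetilde O(m\log p\log n)$.

The factor $\log n$ counts the iterations needed to reach statistical accuracy. With free preprocessing, it is not clear that one should have to iterate. One could store a sparse approximate inverse, a product of a few sparse factors, or a multilevel scheme with dense low-rank corrections. All of these are shallow linear circuits.

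This paper determines the best exponent such circuits can achieve, when their wiring is fixed by the sparsity pattern and their budget lies in the range stated above. A simple method is optimal: apply Chebyshev iteration to (1), and multiply the steps together in $d$ blocks ahead of time. Each level of depth reduces the computational part of the risk by a factor $K^{\alpha+o(1)}$. Auxiliary variables, dense gates and cancellation between large weights cannot improve this exponent.

We also bound how much of the factor $\log n$ can be removed. Suppose that $n=p^{1+a}$ for a fixed $a>0$, and that the wiring depends on $O(p)$ bits of the data. Then a circuit of near-linear size needs depth $\Omega(\log n/\log\log n)$ to attain the risk $O(p/n)$. If it averages at least $p$ wires per level, it needs total size $\Omega(p\log n/\log\log n)$. Here $m=O(p)$, so for such circuits the factor $\log n$ is necessary up to $\log\log n$.

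Section 2 discusses earlier work. Section 3 gives the model and the theorems, and Section 4 derives them from four lemmas. Section 5 works out an example, and Section 6 proves the lemmas.

## 2. Related Work

Chebyshev iteration is known to be optimal up to constants when the matrix is accessed through matrix-vector products (Nemirovsky & Yudin, 1983). Braverman et al. (2020) and Dereziński et al. (2026) give lower bounds for randomized algorithms in that model. These arguments rest on the algorithm's ignorance of the matrix, so they do not apply after preprocessing.

Preprocessing is used in the sparse inverse chains of Peng & Spielman (2014) and the factorizations of Lee et al. (2015). Grouping iterations into blocks is also an old idea (Chronopoulos & Gear, 1989). Our upper bound uses only standard tools, and the contribution of the paper is the lower bounds.

Andoni et al. (2019) allow preprocessing and bound the number of coordinates of the right-hand side needed to estimate one coordinate of the solution. They use randomly signed expanders of high girth, and our first hard instance is of the same kind. A bound for one coordinate does not limit a circuit that shares work among all coordinates.

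The closest technique is due to Shoup & Smolensky (1996). They prove size-depth bounds by counting linearly independent products of matrix entries. Raz (2010) and Kumar & Volk (2020) develop the method, obtaining bounds of the form $p^{1+\Omega(1/d)}$. These results concern exact computation, and they do not restrict the wiring. We use their monomial count (Lemma 9). We add two arguments that make it effective for approximating the inverse of a sparse, well-conditioned matrix, one of which loses nothing in the exponent. Tensor powers have been used for other approximate rank problems, for example by Alon (2009).

The determinant bounds of Morgenstern (1973) and Pudlák (2000) require bounded weights. They give nothing superlinear for matrices of bounded norm.

## 3. Setup and Overview of Results

We observe $Y=\mathbb X\beta^*+\varepsilon$. The $n\ge p$ rows of $\mathbb X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $\mathbb X$. Write $\mathbb S=\mathbb X^T\mathbb X/n$ and $(\mathbb S_t)_{ij}=\mathbb S_{ij}1(|\mathbb S_{ij}|>t)$. The excess predictive risk of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2=(\beta-\beta^*)^T\Sigma(\beta-\beta^*)$.

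Fix an integer $k\ge3$ and a real number $\kappa>1$, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac{2\log(1/\rho)}{\log(k-1)}.$$

For a graph $G$ on $p$ vertices with maximum degree at most $k$, let $\mathcal C(G)$ be the set of symmetric matrices with spectrum in $[1,\kappa]$ whose off-diagonal support lies in $G$. This is a subset of the class $U_{0,\epsilon_0}$ used by Shender and Lafferty. Positive constants $c,C$ may depend on $k$, $\kappa$ and, where it appears, $\delta$.

A *wiring* $H$ is a directed acyclic graph with $p$ designated sources, the inputs, and $p$ designated sinks, the outputs. Its *size* is its number of wires, and its *depth* is the length of its longest path. Given real weights $y$ on the wires, each non-input node computes the weighted sum of its predecessors. The resulting circuit applies a $p\times p$ matrix $M_H(y)$. Fan-in, fan-out and the magnitude of the weights are unrestricted.

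An estimator with *budget* $(K,d,B)$, where $K\ge2$ and $d\ge1$, works as follows.

1. Knowing $G$, it fixes a library of at most $2^B$ wirings, each of size at most $Kp$ and depth at most $d$.
2. After seeing $\mathbb X$, it chooses a wiring $H$ from the library and weights $y$, by any measurable rule.
3. It returns $\widehat\beta=M_H(y)b_n$.

The case $B=0$ is the usual division of a sparse solver into a symbolic and a numerical phase. With $B=O(p)$, the wiring may depend on a constant number of leading bits of every entry in the pattern. With $B=\infty$ it is unrestricted. Define

$$\mathcal R(K,d,B)=\max_G\ \inf_{\widehat\beta}\ \sup_{\Sigma\in\mathcal C(G),\ \|\beta^*\|\le1}\mathbb E\|\widehat\beta-\beta^*\|_\Sigma^2 .$$

**Theorem 1.** *For every $\delta>0$ there is $K_0=K_0(k,\kappa,\delta)$ such that, if $K\ge K_0$, $K^d\le p^{1/5}$ and $B\le p/\log^2p$, then*

$$\mathcal R(K,d,B)\ge c\Big(\frac pn+K^{-(\alpha+\delta)d}\Big). \tag{2}$$

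*If $\alpha\ge1$, this remains true when $\Sigma$ is restricted to be SDD. Conversely, let $C_k=3(k-1)^2$. If $K\ge C_kd$ and $n\le e^p$, then*

$$\mathcal R(K,d,0)\le C\Big(\frac pn+\Big(\frac{C_kd}{K}\Big)^{\alpha d}\Big). \tag{3}$$

The exponents agree when $K\to\infty$ and $d=K^{o(1)}$. The next result gives up the constant $\alpha$ and allows a library of any size.

**Theorem 2.** *If $K^d\le p^{1/300}$, then for every finite $B\ge0$,*

$$\mathcal R(K,d,B)\ge c\Big(\frac pn+K^{-Cd(1+B/p)}\Big). \tag{4}$$

*In the same range, with no restriction on the wiring,*

$$\mathcal R(K,d,\infty)\ge c\Big(\frac pn+\exp(-CK\log^2p)\Big). \tag{5}$$

*Both bounds hold for SDD covariances with at most three off-diagonal nonzeros per row.*

For $d\ge2$ we prove all three lower bounds for a larger class of estimators. In step 2 the estimator may prepare a *menu* of $2^{\lfloor K\rfloor}$ circuits, and it may choose among them after seeing $Y$. When $K\ge Cd\log p$, this permits $O(d)$ adaptive step sizes of $O(\log p)$ bits each, as in conjugate gradients with rounded step sizes.

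## 4. Main Results

We use three known facts. First, for each $j\ge0$, Chebyshev approximation gives a real polynomial $P_j$ of degree at most $j$ with

$$|1-xP_j(x)|\le\min(1,2\rho^j)\qquad(1\le x\le\kappa). \tag{6}$$

Second, for each $g\ge3$ there is a $k$-regular graph of girth at least $g$ on at most $4(k-1)^g$ vertices (Erdős & Sachs, 1963). The third fact is the following.

**Theorem 3** (Mohanty et al., 2020). *Fix $k\ge3$. Consider $k$-regular graphs on $v\to\infty$ vertices in which every ball of radius $s$ contains at most one cycle, where $s/(\log\log v)^2\to\infty$. Give the edges independent uniform signs. With probability tending to one, the signed adjacency matrix has norm at most $2\sqrt{k-1}+o(1)$.*

The upper bound comes from the thresholded system itself.

**Lemma 4.** *Let $\ell\ge2$ be even and $n\le e^p$. For suitable $t,\lambda\asymp\sqrt{\log n/n}$, Chebyshev iteration on (1) gives an estimator with budget $(3d(k-1)^\ell,d,0)$ and risk at most $C(p/n+\rho^{2d\ell})$.*

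The lower bounds reduce to matrix approximation.

**Lemma 5.** *Let $h\ge0$ be an integer and $\mathcal M$ a set of matrices. Suppose that $\widehat\beta=M_Jb_n$, where $M_1,\dots,M_{2^h}\in\mathcal M$ depend only on $\mathbb X$, and $J$ depends on $(\mathbb X,Y)$. Suppose also that some $\Sigma\in\mathcal C(G)$ and $0<\epsilon\le1$ satisfy*

$$\|M+Z-\Sigma^{-1}\|_F\ge\epsilon\sqrt p\qquad\text{for all }M\in\mathcal M\text{ and }\operatorname{rank}Z\le h .$$

*Then the worst-case risk over the covariances $\{I,\Sigma\}$ and $\|\beta^*\|\le1$ is at least $c(p/n+\epsilon^2)$.*

The next two lemmas are the core of the paper. In both, a library consists of wirings of size at most $Kp$ and depth at most $d$.

**Lemma 6.** *Let $\delta>0$, let $K$ be sufficiently large in terms of $k,\kappa,\delta$, and let $K^d\le p^{1/4}$. There is a graph $G$ of maximum degree $k$ with the following property. For every library of at most $2^{p/\log^2p}$ wirings, some $\Sigma\in\mathcal C(G)$ satisfies*

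$$\|M_H(y)-\Sigma^{-1}\|_F^2\ge pK^{-(\alpha+\delta)d}$$

*for all $H$ in the library and all $y$. If $\alpha\ge1$, then $\Sigma$ can be taken SDD.*

**Lemma 7.** *Let $K\ge2$ and $K^d\le p^{1/100}$. There is a graph $G$ of maximum degree three with the following property. For every library of at most $2^B$ wirings, some SDD matrix $\Sigma\in\mathcal C(G)$ satisfies*

$$\|M_H(y)-\Sigma^{-1}\|_F^2\ge pK^{-Cd(1+B/p)}$$

*for all $H$ in the library and all $y$.*

If every node had fan-in at most $K$, each output would depend on at most $K^d$ inputs, and it would suffice to estimate the decay of $\Sigma^{-1}$. The difficulty is that only the total number of wires is bounded. Already with depth two and $2p$ wires, every output can depend on every input.

*Proof of Theorems 1 and 2.* For (3), take the largest even $\ell$ with $3d(k-1)^\ell\le K$. Then $\ell\ge2$ and $\rho^{2d\ell}=(k-1)^{-\alpha d\ell}\le(C_kd/K)^{\alpha d}$. Apply Lemma 4.

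For the lower bounds, let $h=0$ if $d=1$, and $h=\lfloor K\rfloor$ otherwise. Add to each wiring $h$ nodes joined to all inputs and all outputs. The new wiring has size at most $3Kp$ and depth at most $d$. It computes $M_H(y)+Z$ for every $Z$ of rank at most $h$.

Now apply Lemma 6 with $3K$ and $\delta/2$, followed by Lemma 5. For large $K$ we have $(3K)^d\le p^{1/4}$ and $(3K)^{\alpha+\delta/2}\le K^{\alpha+\delta}$, which gives (2). Since $3K\le K^3$ for $K\ge2$, Lemma 7 gives (4) in the same way.

Finally, after isolated internal nodes are deleted, a wiring has at most $4Kp$ nodes. There are at most $(1+16K^2p^2)^{Kp}$ such wirings, so a library with $B=CKp\log p$ contains them all. Substituting this in (4) and using $d\log K\le\log p$ gives (5). $\square$

**Corollary 8.** *Let $n=\lceil p^{1+a}\rceil$, with $a>0$ fixed and $p\to\infty$. Call a sequence of budgets sufficient if $\mathcal R=O(p/n)$.*

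1. *If $d$ is fixed, $B=0$ and $a<\alpha/5$, then size $O(p^{1+a/(\alpha d)})$ is sufficient, and no smaller exponent is.*
2. *If $B=O(p)$ and $K=\log^{O(1)}p$, then depth $\Omega(\log n/\log\log n)$ is necessary. Depth of this order is sufficient with $K=\log^2p$.*
3. *If $B=O(p)$ and $K\ge d$, then size $\Omega(p\log n/\log\log n)$ is necessary. Size $O(p\log n)$ is sufficient.*

*Proof.* Part 1 follows from (2) and (3). If $B=O(p)$, Theorem 2 shows that a sufficient budget has either $K^d>p^{1/300}$ or $K^{-O(d)}=O(p^{-a})$. In both cases $d\log K=\Omega(\log n)$, which gives the necessary conditions in parts 2 and 3. The sufficient conditions follow from (3), taking $K=2C_kd$ in part 3. $\square$

## 5. An Example

Take $k=3$ and $\kappa=9$, so that $\rho=1/2$ and $\alpha=2$. The hard instances are then SDD, as the solver of Shender and Lafferty requires. With high probability the thresholded matrix has at most $4p$ nonzeros.

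Let $n=p^{4/3}$ and $B=0$. By Corollary 8, the risk $O(p^{-1/3})$ costs $p^{1+1/(6d)+o(1)}$ wires at depth $d$. The exponent is $7/6$ for a stored approximate inverse, $13/12$ for a product of two sparse factors, and $19/18$ for three factors. The factors may be rectangular and need not be polynomials in $\mathbb S_t$.

## 6. Proofs of Technical Results

We begin with the two statistical lemmas.

*Proof of Lemma 4.* Let $t=C\sqrt{\log n/n}$. By Bernstein's inequality and a union bound, the event $\mathcal E=\{\max_{ij}|\mathbb S_{ij}-\Sigma_{ij}|\le t\}$ has probability at least $1-1/n$. On $\mathcal E$, the off-diagonal support of $\mathbb S_t$ lies in $G$, and $\|\mathbb S_t-\Sigma\|\le\Delta:=2(k+1)t$. Set

$$\lambda=\Delta\frac{\kappa+1}{\kappa-1},\qquad \mu=1+\lambda-\Delta\ge1,\qquad \widetilde\Sigma=\frac{\mathbb S_t+\lambda I}{\mu}.$$

Since $\kappa+\lambda+\Delta=\kappa\mu$, we have $\widetilde\Sigma\in\mathcal C(G)$ on $\mathcal E$. Put $M=\mu^{-1}P_{d\ell}(\widetilde\Sigma)$ if $\widetilde\Sigma\in\mathcal C(G)$, and $M=0$ otherwise.

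Because $\ell$ is even, $P_{d\ell}$ is a product of $d$ real polynomials of degree at most $\ell$. Each corresponding matrix is supported on pairs at distance at most $\ell$ in $G$. There are at most $3p(k-1)^\ell$ such pairs, which gives the stated budget.

By (6), $\|M\|\le2$ always, and on $\mathcal E$ we have $\|M\Sigma-I\|\le2\rho^{d\ell}+2(\lambda+\Delta)$. Also $\mathbb E\|b_n-\Sigma\beta^*\|^2\le3\kappa(\kappa+1)p/n$. The result follows from $\log n\le p$ and the decomposition

$$Mb_n-\beta^*=(M\Sigma-I)\beta^*+M(b_n-\Sigma\beta^*).\qquad\square$$

*Proof of Lemma 5.* With covariance $I$, neighboring points of the cube $\{\pm1/(2\sqrt n)\}^p$ give data distributions at Kullback-Leibler divergence $1/2$. Assouad's lemma therefore gives risk at least $cp/n$ for every estimator. It remains to prove a bound $c\epsilon^2$ when $p/n\le c_0\epsilon^2$, for a small constant $c_0$.

We first record a small-ball estimate. Let $E$ be a $p\times p$ matrix with singular values $s_1\ge s_2\ge\cdots$, and suppose that $\tau=\sum_{j>h}s_j^2>0$. For $\xi\sim\mathcal N(0,I_p)$ and any fixed vector $v$,

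$$\mathbb P\big(\|E\xi+v\|^2\le\tau/300\big)\le10^{-(h+1)}. \tag{7}$$

To see this, put $x_j=(h+1)s_j^2/\tau$ and $\nu=150(h+1)/\tau$. Gaussian integration gives

$$\mathbb E\exp(-\nu\|E\xi+v\|^2)\le\prod_j(1+300x_j)^{-1/2}\le301^{-(h+1)/2}.$$

If $x_{h+1}\ge1$, the last step follows from the first $h+1$ factors. Otherwise it follows from $1+300x\ge301^x$ on $[0,1]$ and $\sum_{j>h}x_j=h+1$. Markov's inequality now bounds the probability in (7) by $(e/301)^{(h+1)/2}\le10^{-(h+1)}$.

Take the covariance to be $\Sigma$. We have $\mathbb E\|\mathbb S-\Sigma\|\le C\sqrt{p/n}$ (Vershynin, 2018, Theorem 4.7.1). Hence $\|\mathbb S-\Sigma\|\le\epsilon/4$ with probability at least $0.9$. On this event, $\lambda_{\min}(\mathbb S)\ge3/4$ and $\|\mathbb S^{-1}-\Sigma^{-1}\|\le\epsilon/3$. So for each $j$ and each $Z$ of rank at most $h$,

$$\|M_j\mathbb S-I+Z\|_F\ge\tfrac34\|M_j+Z\mathbb S^{-1}-\mathbb S^{-1}\|_F\ge\tfrac12\epsilon\sqrt p .$$

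Thus $M_j\mathbb S-I$ has $\tau\ge\epsilon^2p/4$.

Draw $\beta^*=\xi/(4\sqrt p)$ independently of $(\mathbb X,\varepsilon)$. The error of the $j$th candidate is $(M_j\mathbb S-I)\beta^*+M_j\mathbb X^T\varepsilon/n$. Condition on $(\mathbb X,\varepsilon)$ and apply (7) to all $2^h$ candidates. With probability at least $1-0.1-0.1-1/16>1/2$, we have $\|\beta^*\|\le1$ and every candidate has squared error at least $\epsilon^2/19200$. Since $\Sigma\succeq I$, some $\beta^*$ in the unit ball has risk at least $c\epsilon^2$. $\square$

Both approximation bounds use the monomial count of Shoup & Smolensky (1996).

**Lemma 9.** *Let $H$ have size at most $Kp$ and depth at most $d$. The products of at most $u$ entries of $M_H(y)$ all lie in the span of a fixed set of at most*

$$D_u=\Big(e\Big(1+\frac{Kp}{du}\Big)\Big)^{du}$$

*monomials in $y$.*

*Proof.* Define the level of a wire as the length of the longest path ending with that wire. Levels increase along paths, so each entry of $M_H(y)$ has degree at most one in the weights of each level. If level $j$ has $s_j$ wires, the products involve at most $\prod_{j=1}^d\binom{s_j+u}{u}\le\prod_j(e(1+s_j/u))^u$ monomials. Apply the arithmetic-geometric mean inequality. $\square$

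For Lemma 6 we examine the entries of $\Sigma^{-1}$ at one fixed distance. Let $G'$ be a $k$-regular graph on $p'$ vertices with girth greater than $3r$. Let $\mathcal A$ be the set of ordered pairs at distance $r$, so that

$$N=|\mathcal A|=p'k(k-1)^{r-1}.$$

Identify each $a\in\mathcal A$ with its unique shortest path. For edge weights $w$ and an edge set $F$, write $w^F=\prod_{f\in F}w_f$.

The next lemma says that the symmetric difference of many random paths almost determines the paths.

**Lemma 10.** *For each $\eta>0$ there is $\tau=\tau(k,\eta)>0$ with the following property. Let $1\le u\le\tau p'/r$, and draw $a_1,\dots,a_u$ independently and uniformly from $\mathcal A$. Let $F$ be the set of edges used an odd number of times. There is an event $\mathcal G$ such that*

$$\mathbb P(\mathcal G^c)\le2^{-u},\qquad \max_{F_0}\mathbb P(\mathcal G,\,F=F_0)\le(k-1)^{-(1-\eta/3)ru}.$$

*Proof.* Choose $0<\theta<1/4$ with $(ek/(4\theta))^{4\theta}\le(k-1)^{\eta/3}$, and define $\tau$ by $(2\tau)^\theta=1/4$. Let $x_i\in[0,1]$ be the fraction of the $r+1$ vertices of $a_i$ that lie on earlier paths. Each vertex of $a_i$ is uniformly distributed, so

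$$\mathbb E[x_i\mid a_1,\dots,a_{i-1}]\le u(r+1)/p'\le2\tau.$$

By convexity, the conditional expectation of $(2\tau)^{-x_i}$ is at most $2$. For $\mathcal G=\{\sum_ix_i\le\theta u\}$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le(2(2\tau)^\theta)^u=2^{-u}$.

Call a vertex *shared* if it lies on at least two of the paths. On $\mathcal G$, the number of visits to shared vertices is at most $2(r+1)\sum_ix_i\le4\theta ru$. When a path leaves an unshared vertex, it takes the unique edge of $F$ at that vertex other than the edge, if any, by which it arrived.

Given $F$, the tuple is therefore determined by its starting vertices, the set of steps that leave shared vertices, and the edges taken at those steps. The number of possibilities is at most

$$(p')^u\sum_{j\le4\theta ru}\binom{ru}{j}k^j\le(p')^u\Big(\frac{ek}{4\theta}\Big)^{4\theta ru}.$$

Divide by $N^u\ge(p')^u(k-1)^{ru}$. $\square$

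It follows that a fixed wiring cannot reproduce the signs of these paths, even to constant relative accuracy.

**Lemma 11.** *In the setting of Lemma 10, suppose that $D_u\le2^{-u}(k-1)^{(1-\eta/3)ru}$. Let $w$ be uniform random edge signs, and put $\chi=(w^a)_{a\in\mathcal A}$. Fix a wiring $H$ as in Lemma 9. With probability at least $1-2(2/3)^u$,*

$$\|M_H(y)|_{\mathcal A}-\gamma\chi\|>\tfrac12\gamma\sqrt N\qquad\text{for all }y\text{ and all }\gamma>0. \tag{8}$$

*Proof.* Write $g(y)=M_H(y)|_{\mathcal A}$. Let $\Pi$ be the orthogonal projection onto the span of all the tensors $g(y)^{\otimes u}$. It does not depend on $w$, and by Lemma 9 its rank is at most $D_u$.

Partition $\mathcal A^u$ into classes $C_F$ according to the symmetric difference $F$. Then $\chi^{\otimes u}=\sum_Fw^F1_{C_F}$. For each nonempty class put $q_F=\|\Pi1_{C_F}\|^2/|C_F|$. The indicators are orthogonal, so $0\le q_F\le1$ and $\sum_Fq_F\le D_u$. The characters $w^F$ are orthonormal, and therefore

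$$\frac{\mathbb E\|\Pi\chi^{\otimes u}\|^2}{N^u}=\sum_F\frac{|C_F|}{N^u}\,q_F\le\mathbb P(\mathcal G^c)+D_u\max_{F_0}\mathbb P(\mathcal G,F=F_0)\le2\cdot2^{-u}.$$

If (8) fails at some $y$ and $\gamma$, then $g(y)\ne0$ and the squared cosine of its angle with $\chi$ is at least $3/4$. Since $g(y)^{\otimes u}$ lies in the range of $\Pi$, this forces $\|\Pi\chi^{\otimes u}\|^2\ge(3/4)^uN^u$. Apply Markov's inequality. $\square$

*Proof of Lemma 6.* Choose $0<\eta\le1/4$ with $\alpha(1+\eta)^2\le\alpha+\delta/2$, and set

$$r=\lceil(1+\eta)\,d\log_{k-1}K\rceil .$$

Taking $K$ large makes both $r$ and $p$ large, uniformly in $d$.

*The graph.* Disjoint copies of an Erdős-Sachs graph give a $k$-regular graph $G'$ on $p'\in[p/2,p]$ vertices with girth at least $\lfloor\log_{k-1}(p/4)\rfloor$. The girth exceeds $3r$, because $3r\le3+\frac{15}{16}\log_{k-1}p$. Add isolated vertices to obtain $G$.

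*The signs.* Let $u=\lfloor\tau p'/r\rfloor\ge\tau p/(4r)$. Then $Kp/(du)\le CK\log K$. For large $K$,

$$D_u^{1/u}\le(CK\log K)^d\le\tfrac12K^{(1+\eta/2)d}\le\tfrac12(k-1)^{(1-\eta/3)r},$$

so Lemma 11 applies. Since $u\ge cp/\log p$, a union bound shows that (8) holds for the whole library with probability tending to one.

*The covariance.* Let $A_w$ be the signed adjacency matrix, and put

$$\rho_0=\rho^{1+\eta},\qquad z=\sqrt{k-1}\,(\rho_0+\rho_0^{-1}),\qquad \Sigma=\frac{\kappa+1}{2}\Big(I-\frac{A_w}{z}\Big).$$

The spectrum of $\Sigma$ lies in $[1,\kappa]$ provided that

$$\|A_w\|\le z\,\frac{\kappa-1}{\kappa+1}=2\sqrt{k-1}\;\frac{\rho_0+\rho_0^{-1}}{\rho+\rho^{-1}}.$$

The last ratio is a constant greater than one. By Theorem 3, we can fix $w$ so that $\Sigma\in\mathcal C(G)$ and (8) holds for the whole library. If $\alpha\ge1$, then $\rho_0<(k-1)^{-1/2}$. In that case $z>k$ and $\Sigma$ is SDD.

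*The inverse.* Define $\Sigma_T$ by the same formula on the unsigned infinite $k$-regular tree. The adjacency operator $A_T$ has norm $2\sqrt{k-1}$, so $\Sigma_T$ also has spectrum in $[1,\kappa]$.

Let $\zeta=\rho_0/\sqrt{k-1}$ and fix a root $o$. The function $v\mapsto\zeta^{\operatorname{dist}(o,v)}$ is square summable. Since $z=\zeta^{-1}+(k-1)\zeta$, the operator $zI-A_T$ maps this function to $(z-k\zeta)1_o$. Hence the entries of $\Sigma_T^{-1}$ at distance $r$ all equal

$$\gamma=\frac{2z}{\kappa+1}\cdot\frac{\zeta^r}{z-k\zeta}\ge\frac{\zeta^r}{\kappa},\qquad\text{so that}\qquad\gamma\sqrt N\ge\frac{\rho_0^r\sqrt{p'}}{\kappa}. \tag{9}$$

Consider a walk in $G'$ of length at most $2r$ between the endpoints of $a\in\mathcal A$. Together with $a$ it uses at most $3r$ edges, so these edges contain no cycle. The walk therefore reduces to $a$ when backtracking steps are cancelled, and its sign is $w^a$. Such walks correspond bijectively to walks of the same lengths between two fixed tree vertices at distance $r$. It follows that

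$$P_{2r}(\Sigma)|_{\mathcal A}=\gamma'\chi,$$

where $\gamma'$ is the entry of $P_{2r}(\Sigma_T)$ at distance $r$.

By (6), both $P_{2r}(\Sigma)-\Sigma^{-1}$ and $P_{2r}(\Sigma_T)-\Sigma_T^{-1}$ have operator norm at most $2\rho^{2r}$. Applying the second operator to $1_o$ gives $k(k-1)^{r-1}(\gamma'-\gamma)^2\le4\rho^{4r}$. Consequently,

$$\|\Sigma^{-1}|_{\mathcal A}-\gamma\chi\|\le4\rho^{2r}\sqrt{p'}. \tag{10}$$

Combining (8), (9) and (10), for large $r$ we obtain

$$\|M_H(y)-\Sigma^{-1}\|_F\ge\sqrt{p'}\Big(\frac{\rho_0^r}{2\kappa}-4\rho^{2r}\Big)\ge\frac{\sqrt{p'}\,\rho_0^r}{4\kappa}.$$

Finally, $\rho_0^{2r}=(k-1)^{-\alpha(1+\eta)r}\ge cK^{-(\alpha+\delta/2)d}$. For large $K$, the remaining factor $K^{-\delta d/2}$ absorbs the constants. $\square$

The signs carry only $O(p)$ random bits, which is too few for a large library. For Lemma 7 we use continuous weights instead. We construct a polynomial that vanishes to high order on all matrices computed by a given wiring, a device familiar from transcendence theory, and then show that it is rarely small.

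**Lemma 12.** *Let $Q$ be a polynomial in $v$ variables that has degree at most one in each and has a coefficient of modulus one. If $w$ is uniform on $[-1,1]^v$, then $\mathbb P(|Q(w)|\le s)\le3^v\sqrt s$.*

*Proof.* For $x$ uniform on $[-1,1]$,

$$\mathbb E|ax+b|^{-1/2}\le3\max(|a|,|b|)^{-1/2}.$$

Indeed, if $|b|\le2|a|$ the left side is at most $2|a|^{-1/2}$, and otherwise $|ax+b|\ge|b|/2$. Write $Q=w_1Q_1+Q_0$. One of $Q_0,Q_1$ has a coefficient of modulus one, so induction gives $\mathbb E|Q|^{-1/2}\le3^v$. Apply Markov's inequality. $\square$

*Proof of Lemma 7.* Set

$$\ell=\lceil64\log_2K\rceil,\qquad r=d\ell,\qquad u=2^r\Big\lfloor\frac{p}{6r2^r}\Big\rfloor .$$

The assumptions give $2^r\le p^{0.65}$ and $p\ge2^{100}$. Hence $6r2^r\le p$, and $p/(12r)\le u\le p/(6r)$.

*The network.* Take $u/2^r$ disjoint butterfly networks. Each has vertices $(j,x)$ with $0\le j\le r$ and $x\in\{0,1\}^r$. Its edges go from $(j-1,x)$ to $(j,x)$ and to $(j,x')$, where $x'$ is $x$ with bit $j$ flipped. There are $2ur$ edges in total, and we give them independent uniform weights $w_f\in[-1,1]$.

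Now let $\mathcal A$ be the set of the $N=u2^r$ source-sink pairs that lie in a common copy. Each pair $a$ is joined by a unique path, of weight $w^a$.

The edges split into $ur/2$ copies of $K_{2,2}$. Choosing one of the two perfect matchings in each copy gives a set $\pi\subset\mathcal A$ of $u$ disjoint paths. The $2^{ur/2}$ resulting monomials $\prod_{a\in\pi}w^a$ are distinct and have degree at most one in each variable.

*The covariance.* Replace each vertex $v$ by an arc $v^-\to v^+$ of weight one. Replace each edge $f=(v,v')$ by a new node $f$ and arcs $v^+\to f\to(v')^-$, of weights $w_f$ and one. This uses at most $6ur\le p$ nodes, and we leave the other coordinates isolated. Let $W_{ji}$ be the weight of the arc $i\to j$, and define

$$\gamma=\frac{1-\kappa^{-1/2}}8,\qquad L=I-\gamma W,\qquad\Sigma=\sqrt\kappa\,L^TL .$$

An off-diagonal entry of $\Sigma$ can be nonzero only for the two ends of an arc, or for two nodes with a common child. This defines a graph $G$ of maximum degree three. The absolute row sums of $L^TL-I$ are at most $4\gamma+4\gamma^2\le8\gamma$. Hence $\Sigma$ is SDD and lies in $\mathcal C(G)$.

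Suppose that $a$ joins the source $v$ to the sink $v'$. We have $\Sigma^{-1}=\kappa^{-1/2}L^{-1}L^{-T}$, and the row of $L^{-1}$ indexed by $v^-$ is the corresponding coordinate vector. So

$$(\Sigma^{-1})_{(v')^+,\,v^-}=\kappa^{-1/2}\gamma^{3r+1}w^a. \tag{11}$$

*The polynomial.* Fix a wiring $H$. Let $g_a(y)$ be the entry of $M_H(y)$ in the position (11), divided by $\kappa^{-1/2}\gamma^{3r+1}$. Introduce variables $x_a$ for $a\in\mathcal A$. Let $\Phi_\pi(y,x)$ be the part of $\prod_{a\in\pi}(g_a(y)+x_a)$ that has degree at most $u/8$ in $x$.

By Lemma 9, the polynomials $\Phi_\pi$ lie in a space of dimension at most $D_u\binom{N+u/8}{u/8}$. Since $\ell\ge64$ and $K\le2^{\ell/64}$,

$$D_u\le(36K\ell)^{du}<2^{ur/4},\qquad\binom{N+u/8}{u/8}\le(2^{r+5})^{u/8}\le2^{ur/4}.$$

There is therefore a relation $\sum_\pi c_\pi\Phi_\pi=0$ with $\max_\pi|c_\pi|=1$. Put $Q_H(w)=\sum_\pi c_\pi\prod_{a\in\pi}w^a$.

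Let $0<\epsilon\le1$. Suppose that for some $y$ the errors $x_a=w^a-g_a(y)$ satisfy $\|x\|\le\epsilon\sqrt u$. Then $|g_a|\le1+|x_a|$ and $\sum_{a\in\pi}|x_a|\le\epsilon u$. Every term omitted from $\Phi_\pi$ has degree greater than $u/8$ in $x$, so

$$\Big|\prod_{a\in\pi}w^a-\Phi_\pi(y,x)\Big|\le\epsilon^{u/8}\prod_{a\in\pi}\Big(|g_a|+\frac{|x_a|}{\epsilon}\Big)\le\epsilon^{u/8}e^{2u}.$$

Summing over $\pi$ gives $|Q_H(w)|\le2^{ur/2}e^{2u}\epsilon^{u/8}$. By Lemma 12, this has probability at most

$$3^{2ur}\,2^{ur/4}e^{u}\epsilon^{u/16}\le2^{4ur}\epsilon^{u/16}.$$

*The union bound.* Take $\epsilon=2^{-64r-16(B+1)/u}$, which makes the last expression equal to $2^{-B-1}$. Then some $w$ has $\|x\|>\epsilon\sqrt u$ for every $H$ in the library and every $y$. By (11) and $u\ge p/(12r)$,

$$\|M_H(y)-\Sigma^{-1}\|_F^2\ge\kappa^{-1}\gamma^{6r+2}\epsilon^2u\ge p\,2^{-Cr(1+B/p)}.$$

Since $r\le65\,d\log_2K$, the lemma follows. $\square$

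## 7. Conclusion

We have found the exponent that relates size, depth and predictive risk for regression with a sparse, well-conditioned covariance. For wirings fixed by the sparsity pattern, and budgets with $K^d\le p^{1/5}$ and $d=K^{o(1)}$, thresholding followed by blocked Chebyshev iteration attains it. The obstruction is computational. The covariance in Lemma 6 is specified by one sign per edge, and the lemma allows the weights to be chosen with exact knowledge of those signs.

Two questions remain open. We do not know whether the exponent $\alpha d$ persists for unrestricted wirings, where we prove only the much weaker bound (5). Our results also say nothing about the total work of deep circuits that use far fewer than $p$ wires per level. In particular, they do not rule out a sequential solver that reaches statistical accuracy in $O(m)$ operations.
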